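# Hull filling in a weakly heterogeneous neural field model of memory-guided search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searching animal needs to distinguish the ground it has covered from the ground between its tracks. Kilpatrick and Poll proposed that visited locations are stored in a neural field whose fronts are pinned by periodic heterogeneity. We ask what such a layer retains about a path in two or more dimensions. We take Gaussian coupling, a Heaviside firing rate, any fixed continuous periodic heterogeneity with small amplitude $\sigma$, and threshold $1/2-\kappa\sigma$. If $\kappa>0$ and the position bump is wider than an explicit multiple of $1/\sigma$, we prove that activity fills a polyhedral hull of the path. Except at a discrete set of $\kappa$, it goes no further, up to an error independent of the path and of time. For the cosine heterogeneity of the original model, with $\kappa>0$ in its pinning range, the hull is the bounding box. A sufficiently slow agent in an arena of side $L$ then spends only $O(L)$ time on ground that its memory reported as new, whatever its strategy. If $\kappa<0$, all activity is erased once the input is removed. Paths can be stored, at a suitable threshold, if the period of the heterogeneity is instead a large multiple of $1/\sigma$.

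## I. Introduction

Search is more efficient when the searcher avoids places it has already examined. In visual search this tendency is called inhibition of return [1]. The memory behind it can fail in two ways. Forgetting a visited location wastes some time. Marking an unvisited location is worse, since the searcher is then steered away from a place where the target may be.

Kilpatrick and Poll [2] proposed a two-layer neural field for this memory. A bump in one layer follows the agent and ignites persistent activity in a second, excitatory layer. Periodic heterogeneity stops that activity from spreading, by a pinning mechanism that is well understood on the line [3–5]. Their analysis is one-dimensional. For the plane they showed a simulation in which the bump leaves a trail, and left the analysis for future work.

On the line, the visited set is an interval, so storing it is the same as storing its extremes. In the plane these tasks differ, and pinning depends on the direction of a front. This is known for lattice equations [6]. For curvature flows with oscillating forcing, it appears as a discontinuity of the effective velocity [7–9]. Specially designed media can pin fronts in all directions [10]. None of these results determines what the memory layer stores about a long path.

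We answer this question for weak heterogeneity, in every dimension $d\ge2$. Suppose the threshold lies slightly below the balanced value $1/2$ and the bump is wide enough. Then only finitely many directions block an advancing front, and activity fills the smallest polyhedron with these normals that contains the path. For the heterogeneity of [2], in its pinning range, one diagonal crossing of a square arena marks the whole arena as searched. The result holds in a fixed medium, uniformly over paths of any length and over all times.

Section II sets up the model. In Section III we construct pinned fronts and a family of self-sustaining droplets. Section IV uses them to prove the main theorem, and shows that the memory is erased at thresholds slightly above $1/2$. Section V gives the consequence for search, and Section VI shows that coarse heterogeneity restores a record of the path.

## II. Neural field model

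**Position-encoding layer.** Let $w(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Balls $B(x,R)$ are closed.

The velocity input of [2] translates a stationary bump exactly [11]. A radial bump of radius $R_u$ therefore sends the memory layer the input
$$
I(x,t)=I_0\int_{B(X(t),R_u)}w(x-y)\,dy, \tag{1}
$$
where $X(t)$ is the agent's position. We fix $I_0>1/2$ and a bound $V$ on the speed. The path is otherwise arbitrary, so closed-loop control is included. We write $\Gamma_t=X([0,t])$.

**Memory layer.** The activity obeys
$$
q_t=-q+W[A(t)]+I,\qquad A(t)=\{x:q(x,t)>\theta\},\qquad q(\cdot,0)=0, \tag{2}
$$
where
$$
W[A](x)=\int_A w(x-y)\,[1+\sigma h(y)]\,dy,\qquad \theta=\tfrac12-\kappa\sigma .
$$
Here $h$ is continuous, has mean zero, and is periodic with respect to a lattice. The planar model of [2], with equal amplitudes on the two axes, is the case $h=\cos ny_1+\cos ny_2$ after rescaling space and activity.

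We always take $\sigma\sup|h|\le1/2$. Then $W[A]$ increases with $A$, lies in $[0,3/2]$, and has Lipschitz constant at most $2$.

Solutions are understood in time-integrated form. One exists by monotone iteration from $q=0$, and our results apply to all of them. Every solution is nonnegative, bounded, continuous in $x$, and Lipschitz in $t$ uniformly in $x$.

Put $\ell=\log(1/\sigma)$, so that the mass of $w$ outside $B(0,\ell)$ is $o(\sigma^2)$. Suppose $R_u=r_u/\sigma$ and $r_0<r_u$. For small $\sigma$,
$$
q(\cdot,t+\ell)>\tfrac12\ \text{ on }B(X(t),r_0/\sigma), \tag{3}
$$
$$
I(x,t)\le\sigma^2\ \text{ if }|x-X(t)|\ge R_u+\ell. \tag{4}
$$
Eq. (3) holds because $I\ge I_0(1-\sigma^2)$ on that ball throughout $[t,t+\ell]$.

The length $1/\sigma$ is the natural one. Suppose a bounded, nonempty active set is stationary without input, and let $\rho$ be the radius of the smallest ball containing it. At a contact point, $\theta\le 1/2-c_0/(1+\rho)+\sigma\sup|h|$ with $c_0=c_0(d)>0$. Hence $\rho$ is at least of order $1/\sigma$.

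**Pinning directions.** For a unit vector $e$, let $\bar h_e(z)$ be the mean of $h$ over the hyperplane $x\cdot e=z$. Define
$$
g_e(z)=\int_{-\infty}^0\phi(s)\,\bar h_e(z+s)\,ds,\qquad \kappa_e=-\min g_e\ge0 .
$$
The function $g_e$ is periodic with mean zero. It vanishes unless $e$ is parallel to a vector of the dual lattice.

If $h$ is a trigonometric polynomial, only finitely many $\kappa_e$ are nonzero. Changing $h$ uniformly by $\varepsilon$ changes each $\kappa_e$ by at most $\varepsilon/2$. Thus for any $h$ and any $\kappa>0$, the set
$$
S=\{e:\kappa_e\ge\kappa\}
$$
is finite, and $\mu=\kappa-\max_{e\notin S}\kappa_e$ is positive. We set
$$
\gamma=\frac{\phi(0)}2,\qquad r_*=\frac{(d-1)\gamma}{\mu}.
$$
The *hull* of a compact set $\Gamma$ is
$$
[\Gamma]=\Big\{x:\ x\cdot e\le\max_{y\in\Gamma}y\cdot e\ \text{ for all }e\in S\Big\}.
$$
It contains the convex hull of $\Gamma$, and equals $\mathbb R^d$ if $S$ is empty.

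For $h=\sum_i\cos nx_i$, the $2d$ coordinate directions have
$$
\kappa_e=\kappa_c:=\Big|\int_0^\infty\phi(s)e^{ins}\,ds\Big|,
$$
and all other directions have $\kappa_e=0$. The corresponding model on the line has stationary fronts exactly when $|\kappa|\le\kappa_c$. For $0<\kappa<\kappa_c$ we have $\mu=\kappa$, and $[\Gamma]$ is the bounding box of $\Gamma$.

## III. Stationary barriers

We first construct sets that activity cannot leave and sets on which it cannot decay. The method combines the curvature expansion for Gaussian thresholding [12] with periodic correctors, as in the perturbed test function method [13]. Terms $o(\cdot)$ refer to $\sigma\to0$ and are uniform in position.

**Nearly flat interfaces.** For a unit vector $\nu$, let $\langle\cdot\rangle_\nu$ denote the standard Gaussian average over $\nu^\perp$, and put
$$
f(x,\nu)=\int_{y\cdot\nu<0}w(y)h(x+y)\,dy .
$$
Let $P$ satisfy $|P(y)|+|\nabla P(y)|\le M(1+|y|)^3$, with $M\ge1$ fixed. If a set $E$ agrees in $B(x,\ell)$ with $\{x+y:y\cdot\nu<\sigma P(y)\}$, then
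$$
W[E](x)=\tfrac12+\sigma\big[f(x,\nu)+2\gamma\langle P\rangle_\nu\big]+o(\sigma). \tag{5}
$$

To see this, put $\varepsilon=M\sigma(1+\ell)^3$ and write $y=y'+s\nu$ with $y'\perp\nu$. On $B(0,\ell)$, both $\sigma P$ and its gradient are bounded by $\varepsilon$. There $E-x$ lies between the two sets $\{s<\sigma P(y')\mp\varepsilon^2\}$. Its Gaussian mass is therefore $1/2+\sigma\phi(0)\langle P\rangle_\nu+O(\varepsilon^2)$. The heterogeneous term is $\sigma f(x,\nu)+O(\sigma\varepsilon)$, which proves Eq. (5).

Rotating the integration variable shows that the bracket in Eq. (5) is Lipschitz in $\nu$. The constant depends only on $d$, $h$ and $M$.

Now let $h$ be a trigonometric polynomial, so that $f(x,\nu)=\sum_kf_k(\nu)e^{ik\cdot x}$ is a finite sum over $k\ne0$. Write $k_\nu$ for the projection of $k$ on $\nu^\perp$. Since $\langle e^{ik\cdot y}\rangle_\nu=e^{-|k_\nu|^2/2}$, the real function
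$$
\psi_e(x)=\sum_{k\nparallel e}\frac{f_k(e)\,e^{ik\cdot x}}{2\gamma\,(1-e^{-|k_e|^2/2})}
$$
satisfies
$$
f(x,e)+2\gamma\langle\psi_e(x+\cdot)-\psi_e(x)\rangle_e=g_e(x\cdot e). \tag{6}
$$
A ripple of size $\sigma$ thus cancels every Fourier mode except those parallel to the normal.

**Pinned fronts (Lemma 1).** *Let $\kappa\in\mathbb R$ and $\kappa_e>\kappa$. There are $\beta>0$, a trigonometric polynomial $\psi$, and an arithmetic progression of levels $z$ such that, for small $\sigma$, the sets $\Pi_z=\{x:x\cdot e<z+\sigma\psi(x)\}$ satisfy*
$$
W[\Pi_z]\le\theta-\beta\sigma\quad\text{outside }\Pi_z .
$$
*If $e$ is parallel to no dual lattice vector, every real $z$ is allowed.*

*Proof.* Changing $h$ uniformly by $\varepsilon$ changes $W$ by at most $\sigma\varepsilon$. Since $\kappa_e>\kappa$ is strict, we may assume that $h$ is a trigonometric polynomial. Take $\psi=\psi_e$, and let $z$ minimize $g_e$.

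For $x\notin\Pi_z$, put $b=z+\sigma\psi_e(x)-x\cdot e\le0$. Then
$$
\Pi_z=\{x+y:\ y\cdot e<b+\sigma[\psi_e(x+y)-\psi_e(x)]\}.
$$
If $b\le-\sqrt\sigma$, then $W[\Pi_z](x)\le\Phi(-\sqrt\sigma/2)+O(\sigma)$, which suffices. Otherwise $x\cdot e=z+o(1)$. Replacing $b$ by $0$ enlarges the set, so Eqs. (5) and (6) give $W[\Pi_z](x)\le1/2-\sigma\kappa_e+o(\sigma)$. ∎

We next need bounded sets that sustain themselves and can be moved continuously. A rippled ball does not suffice, because its pole in a direction $e\in S$ may sit at a level that blocks it. We cover each such pole with a terraced cap. The top of the cap stays at a favorable level while the center of the ball moves.

**Self-sustaining droplets (Lemma 2).** *Let $\kappa>0$, $r_*<r<r_0$ and $R=r/\sigma$. There are $\beta>0$ and, for each $e\in S$, an arithmetic progression $\mathcal Z_e$ with spacing $p_e$, all independent of $\sigma$, with the following property. Call a center $c$ and levels $z=(z_e)_{e\in S}$ admissible if*
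$$
z_e\in\mathcal Z_e,\qquad 2\le z_e-c\cdot e-R\le4+p_e\qquad(e\in S).
$$
*For small $\sigma$ there are compact sets*
$$
K(c,z)=D(c)\cup\bigcup_{e\in S}Y_e(c,z_e),
$$
*with $Y_e$ increasing in $z_e$, such that for admissible pairs:*

1. *$B(c,R-1)\subset K(c,z)\subset B(c,r_0/\sigma)$.*
2. *$W[K(c,z)]\ge\theta+\beta\sigma$ on $K(c,z)$.*
3. *If $|c-c'|\le1$, every point of $K(c',z)$ is within $2|c-c'|$ of $K(c,z)$.*

The proof takes the rest of this section.

**Choice of constants.** Approximate $h$ within $\varepsilon$ by a mean-zero trigonometric polynomial $h'$ with the same periods. For small $\varepsilon$, the pair $(h',\kappa-\varepsilon)$ has the same set $S$, and its value of $\mu$ is at least $\mu-3\varepsilon/2$. Its value of $r_*$ is then still below $r$. Property 2 for this pair implies property 2 for $(h,\kappa)$. We may therefore assume that $h$ is a trigonometric polynomial.

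Choose $a$, $\beta$ and $N>3$ so that
$$
\frac1r<a<\frac1{r_*},\qquad 2\beta=\mu-(d-1)\gamma a,\qquad ar(N-3)^2\ge N^2+2 .
$$
We then take $\delta>0$ small, and finally $\sigma$ small depending on $\delta$. In this section, constants $C$ and $O(\cdot)$ do not depend on $\delta$ or $\sigma$.

**The ball.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_k(\nu)=\chi(\operatorname{dist}(\nu,\{\pm k/|k|\})/\delta)$ and
$$
\Psi(x,\nu)=\sum_k\frac{(1-\chi_k(\nu))\,f_k(\nu)\,e^{ik\cdot x}}{2\gamma\,(1-e^{-|k_\nu|^2/2})},
$$
where terms with $\chi_k(\nu)=1$ are zero. For fixed $\delta$, this function is smooth with bounded derivatives. As in Eq. (6),
$$
f(x,\nu)+2\gamma\langle\Psi(x+\cdot,\nu)-\Psi(x,\nu)\rangle_\nu=\sum_k\chi_k(\nu)f_k(\nu)e^{ik\cdot x}. \tag{7}
$$
For small $\delta$, at most one direction $e=\pm k/|k|$ lies within $2\delta$ of $\nu$. If there is none, the right side is zero. Otherwise it is $\chi(|\nu-e|/\delta)g_e(x\cdot e)+O(\delta)$. Hence it is at least $\mu-\kappa-C\delta$ whenever $\operatorname{dist}(\nu,S)\ge2\delta$.

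Let $D(c)$ consist of $c$ and all points $x\ne c$ with
$$
|x-c|\le R+\sigma\Psi(x,\nu),\qquad \nu=\frac{x-c}{|x-c|}.
$$
It lies between $B(c,R-1)$ and $B(c,R+1)$. Call $B(c,R-2\ell)$ the *core*. In the core $W[D(c)]\ge1-O(\sigma)$, so property 2 holds there.

Let $x\in D(c)$ lie outside the core, and let $|y|\le\ell$. Since $1/|x-c|\le a\sigma$,
$$
|x+y-c|\le|x-c|+y\cdot\nu+\tfrac12a\sigma|y|^2 .
$$
The radial direction at $x+y$ differs from $\nu$ by $O(\sigma\ell)$. Thus $x+y\in D(c)$ whenever $y\cdot\nu<\sigma P(y)$, where
$$
P(y)=\Psi(x+y,\nu)-\Psi(x,\nu)-\tfrac12a|y|^2-\delta .
$$
Eqs. (5) and (7) give
$$
W[D(c)](x)-\theta\ge\sigma[2\beta-C\delta-o(1)]\qquad\text{if }\operatorname{dist}(\nu,S)\ge2\delta. \tag{8}
$$

**The caps.** Fix $e\in S$. Let $p_e$ be a period of $g_e$, let $G$ be a primitive of $g_e$, and let $z_*$ maximize $G$. Then $g_e(z_*)=0$. Put $\mathcal Z_e=z_*+p_e\mathbb Z$.

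The profile of the cap solves a forced pendulum equation, of the kind that appears in the cell problem of [8]:
$$
\zeta''=a+g_e(z_*-\zeta)/\gamma,\qquad \zeta(0)=\zeta'(0)=0 .
$$
Its first integral is
$$
\tfrac12\zeta'^2=a\zeta+[G(z_*)-G(z_*-\zeta)]/\gamma ,
$$
so $2a\zeta\le\zeta'^2\le2a\zeta+C$. Since $\zeta''(0)>0$, it follows that $\zeta'(s)>0$ for all $s>0$. Differentiating $\sqrt\zeta$ and $\sqrt{2a\zeta+C}$ then gives
$$
\zeta(s)\ge\tfrac12as^2,\qquad 0\le\zeta'(s)\le as+C. \tag{9}
$$

Let $x'$ be the projection of $x-c$ on $e^\perp$, and put $\rho=|x'|$. Set
$$
\rho_0=3\delta R,\qquad \rho_1=N\delta R,\qquad Z(\rho)=z_e-\zeta\big(\sqrt\sigma\,(\rho-\rho_0)_+\big),
$$
and define
$$
Y_e(c,z_e)=\{x:\ \rho\le\rho_1,\ \ c\cdot e\le x\cdot e\le Z(\rho)+\sigma\psi_e(x)\}.
$$
This set increases with $z_e$. It lies in $B(c,(1+N\delta)R+C)$, which proves property 1 for small $\delta$.

The cap covers the part of the ball omitted in Eq. (8). Indeed, if $x\in D(c)$ and $|\nu-e|<2\delta$, then $\rho\le\rho_0$ and $c\cdot e\le x\cdot e\le z_e-1$.

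Conversely, the core covers the base and the rim of the cap. A cap point with $(x-c)\cdot e\le\ell$ has $|x-c|\le N\delta R+\ell$, so it is in the core. For a cap point with $\rho\ge\rho_1-\ell$, Eq. (9) gives
$$
\frac{|x-c|^2}{R^2}\le N^2\delta^2+\Big(1-\tfrac12ar(N-3)^2\delta^2\Big)^2+o(1)\le1-\delta^2,
$$
so it too is in the core. To prove property 2, it remains to treat cap points with
$$
(x-c)\cdot e>\ell,\qquad\rho<\rho_1-\ell. \tag{10}
$$

**Input on a cap.** For $\rho>\rho_0$, Eq. (9) gives
$$
|Z'|\le a\sigma(\rho-\rho_0)+C\sqrt\sigma\le a\sigma\rho .
$$
In particular $|Z'|\le C\delta$ on the cap. Regard $Z$ as a function of $x'$, and put $\omega=x'/\rho$. This function is $C^{1,1}$, and off the sphere $\rho=\rho_0$ its Hessian satisfies
$$
\nabla^2Z\ge-\sigma\big[a\,\mathrm{Id}+\gamma^{-1}g_e(Z)\,\omega\otimes\omega\big].
$$
For $\rho>\rho_0$, this follows from the equation for $\zeta$ and the bound on $Z'$. For $\rho<\rho_0$, it holds because $Z$ is constant and $g_e(Z)=0$. The matrix in brackets has Lipschitz constant at most $C\delta+C/\rho_0=O(\delta)$ on $\rho\le\rho_1$.

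Let $x$ be a cap point satisfying Eq. (10), and put $b=Z+\sigma\psi_e(x)-x\cdot e\ge0$. By Taylor's formula, the cap contains every $x+y$ with $|y|\le\ell$ and
$$
y\cdot(e-\nabla Z)<b+\sigma P_0(y),
$$
where
$$
P_0(y)=\psi_e(x+y)-\psi_e(x)-\frac a2|y'|^2-\frac{g_e(Z)}{2\gamma}(\omega\cdot y')^2-C\delta|y|^3 .
$$
Here $y'$ is the projection of $y$ on $e^\perp$, and $Z$, $\nabla Z$, $\omega$ are evaluated at $x'$. Put $\nu=(e-\nabla Z)/|e-\nabla Z|$, so that $\nu=e+O(\delta)$.

If $b\ge\sqrt\sigma$, the cap contains all $x+y$ with $|y|\le\ell$ and $y\cdot\nu<\sqrt\sigma/2$. Then $W[Y_e](x)\ge\Phi(\sqrt\sigma/2)-O(\sigma)$, which suffices.

If $b<\sqrt\sigma$, we replace $b$ by $0$ and apply Eq. (5) with $P=P_0/|e-\nabla Z|$. The constant $M$ for this $P$ does not depend on $\delta$. Replacing $\nu$ by $e$ and $P$ by $P_0$ therefore changes the bracket in Eq. (5) by $O(\delta)$. Eq. (6) now gives
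$$
W[Y_e](x)-\theta\ge\sigma\big[\kappa+g_e(x\cdot e)-g_e(Z)-(d-1)\gamma a-C\delta-o(1)\big].
$$
Since $x\cdot e=Z+o(1)$ and $\kappa\ge\mu$, the right side is at least $\sigma[2\beta-C\delta-o(1)]$. Together with Eq. (8) and the monotonicity of $W$, this proves property 2.

**Dependence on the center.** Let $x\in K(c',z)$ and $\varepsilon=|c-c'|\le1$. If $|x-c|\le R-1$, then $x\in K(c,z)$. Otherwise $x$ is outside the core about $c'$.

If $x\in D(c')$, it violates the inequality defining $D(c)$ by at most $(1+o(1))\varepsilon$. Moving it a distance $2\varepsilon$ toward $c$ restores the inequality.

If $x\in Y_e(c',z_e)$, it violates the top constraint of $Y_e(c,z_e)$ by at most $C\delta\varepsilon$. The point $x-2\varepsilon e$ satisfies that constraint, and it satisfies the other two by Eq. (10) for $c'$. This proves property 3. ∎

## IV. Interface motion

We now determine which region becomes active, and when.

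**Hull filling (Theorem 1).** *Fix $d\ge2$, $h$, $\kappa>0$, $r_u>r_*$, $I_0>1/2$ and $V$. There are $\sigma_0>0$ and $C$ such that the following hold for $0<\sigma<\sigma_0$, for $R_u=r_u/\sigma$, and for every path of speed at most $V$.*

*(a) Let $T\ge0$, let $\Lambda(s)$ be the length of the path during $[s,T]$, and put*
$$
T^*=\max_{0\le s\le T}\big[s+C\Lambda(s)/\sigma\big].
$$
*For every $c\in[\Gamma_T]$,*
$$
B(c,r_*/\sigma)\subset A(t)\qquad\text{for all }\ t\ge T^*+C\,\frac{1+|c-X(T)|}{\sigma}.
$$

*(b) If $\kappa$ equals none of the numbers $\kappa_e$, then at every time $t$, each point of $A(t)$ is within $C/\sigma$ of $[\Gamma_t]$.*

*(c) At every time $t$, each point of $A(t)$ is within $C/\sigma+C\sigma t$ of $\Gamma_t$.*

Take the cosine heterogeneity with $0<\kappa<\kappa_c$, and let the agent stop at time $T$. Then the active region eventually contains the bounding box of the path and stays within $C/\sigma$ of it. At this resolution, the memory of an arbitrarily long path consists of $2d$ numbers. For $\kappa>\kappa_c$, activity invades all of space.

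We will use Hoffman's error bound [14]. For every matrix $\mathsf M$ there is a constant $C_{\mathsf M}$ such that, whenever the system $\mathsf My\le b$ has a solution, every point $x$ is within $C_{\mathsf M}\max_i(\mathsf Mx-b)_i^+$ of a solution. The constant does not depend on $b$.

**Sliding droplets.** Choose $r_*<r<r_0<r_u$ and apply Lemma 2. Say that a set $E$ is *held* at time $t$ if
$$
q(x,t)\ge\theta+\tfrac12\beta\sigma-2\operatorname{dist}(x,E)\qquad\text{for all }x .
$$
Held sets are active. Subsets and finite unions of held sets are held.

Suppose an admissible droplet $K$ is active at time $t_0$. While it stays active,
$$
q(\cdot,t)\ge e^{-(t-t_0)}q(\cdot,t_0)+(1-e^{-(t-t_0)})\,W[K], \tag{11}
$$
and property 2 gives $W[K]\ge\theta+\beta\sigma-2\operatorname{dist}(\cdot,K)$. This keeps $q-\theta$ bounded away from zero on $K$. By continuity in time, $K$ stays active forever.

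Eq. (11) has three further consequences. The droplet is held from time $t_0+2\ell$ on. Once held, it stays held. One time unit after it is held,
$$
q\ge\theta+\tfrac34\beta\sigma-2\operatorname{dist}(\cdot,K),
$$
so its $\beta\sigma/8$-neighborhood is held.

By property 3, we can therefore move the center of a held droplet by $\beta\sigma/16$ per unit time, keeping the levels fixed, provided the pair stays admissible. Moving it a distance at most $1$ takes time at most
$$
\tau=\lceil16/(\beta\sigma)\rceil .
$$

**A local growth rule.** Let $z_e(c)$ be the least element of $\mathcal Z_e$ that is at least $c\cdot e+R+3$, and put $K_c=K(c,z(c))$. The pair $(c',z(c))$ is admissible whenever $|c'-c|\le1$. We claim the following rule.

> Let $c_1,\dots,c_m$, with $m\ge1$, lie within distance $1$ of $c$, and suppose $c\cdot e\le\max_ic_i\cdot e$ for every $e\in S$. If all $K_{c_i}$ are held at time $t$, then $K_c$ is held from time $t+\tau$ on.

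To prove it, slide each $K(c_i,z(c_i))$ to $K(c,z(c_i))$. For each $e\in S$, some $i$ has $z_e(c_i)\ge z_e(c)$. The union of the slid droplets thus contains $D(c)$ and every cap of $K_c$, so $K_c$ is held.

The output of the rule belongs to the same family as its inputs. We can iterate it any number of times without accumulating error.

**Filling the hull.** We prove part (a). Choose $\eta\le1$, depending only on $S$, so that $\eta C_{\mathsf M}\le1$ for each matrix whose rows are the vectors of $S$ together with one vector $-e$, $e\in S$.

Sample the path on $[0,T]$ at arclength spacing $\eta$. Add its endpoints and, for each $e\in S$, a point maximizing $x\cdot e$. This gives points $x_j=X(t_j)$, with $0=t_0\le\dots\le t_m=T$, such that
$$
|x_j-x_{j-1}|\le\eta,\qquad m-j\le\Lambda(t_j)/\eta+|S|+2 .
$$
Let $Q_j=[\{x_0,\dots,x_j\}]$, so that $Q_m=[\Gamma_T]$. By Eq. (3) and property 1, $K_{x_j}$ is active at time $t_j+\ell$. It is therefore held from time $t_j+3\ell$ on. Define
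$$
s_0=3\ell,\qquad s_j=\max(t_j+3\ell,\ s_{j-1}+3\tau).
$$

We claim that for $c\in Q_j$, the droplet $K_c$ is held from time $s_j+k\tau$ on, where $k=\lceil|c-x_j|\rceil$. We use induction on $j$ and, for fixed $j$, on $k$. The case $k=0$ was just shown.

Let $k\ge1$. Move $c$ toward $x_j$ by $\min(1,|c-x_j|)$, and call the result $c'$. By convexity $c'\in Q_j$, so $K_{c'}$ is held from time $s_j+(k-1)\tau$ on. For each $e\in S$ with $x_j\cdot e\ge c\cdot e$, we have $c'\cdot e\ge c\cdot e$.

For any other $e\in S$, some $i<j$ has $x_i\cdot e\ge c\cdot e$. The linear system
$$
y\in Q_{j-1},\qquad y\cdot e\ge c\cdot e
$$
is then solvable. Since $c\in Q_j$ and $|x_j-x_{j-1}|\le\eta$, the point $c$ violates each inequality by at most $\eta$. Hoffman's bound gives a solution $c_e$ with $|c_e-c|\le1$. As $|c_e-x_{j-1}|\le k+2$, the droplet $K_{c_e}$ is held from time
$$
s_{j-1}+(k+2)\tau\le s_j+(k-1)\tau
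$$
on. The growth rule, applied to $c'$ and the points $c_e$, completes the induction.

Finally,
$$
s_m=\max_j\big[t_j+3\ell+3(m-j)\tau\big]\le T^*+C/\sigma
$$
for a suitable $C$, and $B(c,r_*/\sigma)\subset K_c$. Enlarging $C$ gives (a).

**Confinement.** For part (b), fix $t$ and $e\in S$. By assumption $\kappa_e>\kappa$. Take the first level $z$ in Lemma 1 that exceeds $\max_{\Gamma_t}y\cdot e+R_u+\ell+1$.

Up to time $t$, Eq. (4) gives $I\le\sigma^2$ outside $\Pi_z$. While the active region stays in $\Pi_z$, we therefore have $q\le\theta-\beta\sigma+\sigma^2$ outside it, with $\beta$ from Lemma 1. Since $q$ is uniformly Lipschitz in time, the active region cannot leave $\Pi_z$ by time $t$.

Each point of $A(t)$ thus violates the inequalities defining $[\Gamma_t]$ by at most $C/\sigma$. Hoffman's bound gives (b).

**Speed of spreading.** Let $B=B(x_0,\rho)$ with $\rho\ge2$, and let $x\in B$ have depth $b=\rho-|x-x_0|$. Then
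$$
\int_Bw(x-y)\,dy\ge\frac12+\frac{\min(b,1)}3-\frac C\rho . \tag{12}
$$
By radial monotonicity it suffices to check $b\le1$. In that case $B-x$ contains $\{y\cdot\nu\le b-|y|^2/\rho\}$, where $\nu$ is the radial direction. This set has Gaussian mass at least $\Phi(b)-C/\rho$, and $\Phi(b)\ge1/2+b/3$.

Fix $t$ and $x_0$, and put
$$
\rho(s)=\operatorname{dist}(x_0,\Gamma_t)-R_u-\ell-C_1\sigma s .
$$
Suppose $\rho(t)\ge1/\sigma$. While the shrinking ball $B(x_0,\rho(s))$ is inactive, Eqs. (4) and (12) give
$$
W[A(s)]+I\le\tfrac12-\tfrac13\min(b,1)+C\sigma
$$
on it, where $b=\rho(s)-|x-x_0|$.

Set $\bar q=\theta-\sigma-\min(b,1)/6$. For large $C_1$ and small $\sigma$, the quantity $\bar q_s+\bar q$ is at least the right side above. For $b<1$ this follows from $\bar q_s=C_1\sigma/6$, and for $b>1$ it is immediate. Hence $q\le\bar q\le\theta-\sigma$ on the ball. By uniform continuity in time, the ball stays inactive up to time $t$. Thus $x_0\notin A(t)$, which proves (c). ∎

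Parts (a) and (c) identify the time scale. In the planar cosine model with $0<\kappa<\kappa_c$, consider a diagonal segment of length $L\gg1/\sigma$ traversed at a fixed speed. Its bounding square fills in a time of order $L/\sigma$. At much earlier times the active region still looks like a trail.

Raising the threshold above $1/2$ prevents the filling, but it also destroys the memory.

**Erasure (Theorem 2).** *Fix $d\ge2$, $h$, $I_0$ and $\kappa<0$. For small $\sigma$, if the input (1) is switched off at a finite time, then $A(t)$ is empty for all large $t$. This holds for every path and every bump radius.*

*Proof.* Choose $e$ parallel to no dual lattice vector, which is possible since $d\ge2$. Lemma 1 applies to $e$ and to $-e$ at every level. The confinement argument keeps $A(t)$ in some $\Pi_z$ for all time. It also bounds $x\cdot e$ from below on $A(t)$.

Call $F_z=\mathbb R^d\setminus\Pi_z$ *cleared* if $q\le\theta-\beta\sigma/2+2\operatorname{dist}(\cdot,F_z)$. Once the input is off, and while $F_z$ is inactive,
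$$
q(\cdot,t)\le e^{-(t-t_0)}q(\cdot,t_0)+(1-e^{-(t-t_0)})\big[\theta-\beta\sigma+2\operatorname{dist}(\cdot,F_z)\big].
$$
So the initial $F_z$ is eventually cleared. Any cleared $F_z$ stays cleared, and one time unit later the same bound holds with its $\beta\sigma/8$-neighborhood in its place. That neighborhood contains $F_{z-\beta\sigma/16}$.

The upper bound for $x\cdot e$ on $A(t)$ therefore decreases linearly in time, and eventually falls below the lower bound. ∎

## V. Memory-guided search

We now measure how much guidance the memory layer can give. Take $h=\sum_i\cos nx_i$ and $0<\kappa<\kappa_c$, under the hypotheses of Theorem 1, and let $C$ be the constant there. Put $R_*=r_*/\sigma$.

The bump ignites the agent's current position, so novelty must be judged with a lag $\Delta$. Call a time $t\ge2\Delta$ *novel* if $X(t)\notin A(t-\Delta)$. At such a time, the agent stands on ground that its memory reported as unvisited a time $\Delta$ earlier.

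**Time spent on new ground (Corollary).** *Suppose the agent stays in $[0,L]^d$, its speed is also at most $\sigma/(4C)$, and $\Delta\ge2C(1+R_*)/\sigma$. However it moves and however long it searches, the novel times have total measure at most*
$$
2dL\Delta/R_* .
$$

*Proof.* Apply Theorem 1(a) with $T=t-2\Delta$. The speed bound gives $T^*=T$. Suppose $X(t)$ is within $R_*$ of some $c\in[\Gamma_T]$. Then
$$
\frac C\sigma\big(1+|c-X(T)|\big)\le\frac C\sigma(1+R_*)+\frac\Delta2\le\Delta,
$$
so $X(t)\in A(t-\Delta)$.

At a novel time, $X(t)$ is therefore farther than $R_*$ from the box $[\Gamma_{t-2\Delta}]$. Let $\Sigma(t)$ be the sum of the $d$ side lengths of $[\Gamma_t]$. Then $\Sigma(t)-\Sigma(t-2\Delta)\ge R_*$ at every novel time. Since $\Sigma$ is nondecreasing and at most $dL$,
$$
\int_{2\Delta}^\infty[\Sigma(t)-\Sigma(t-2\Delta)]\,dt\le2dL\Delta. \qquad\blacksquare
$$

With all other parameters fixed, inspecting the arena with a fixed detection radius takes a time at least of order $L^d$. For a slow agent, all but a fraction $O(L^{1-d})$ of a complete search therefore takes place on ground already marked as searched. On the line these two orders coincide, which is why the effect does not arise in the analysis of [2].

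## VI. Extension to coarse heterogeneity

Theorems 1 and 2 fix the period of $h$ and then take $\sigma$ small. A long period gives different behavior, because each cell can hold a droplet of its own. Barriers built cell by cell are also used in [10].

**Independent cells (Theorem 3).** *Let $h=\sum_i\cos nx_i$ and $\theta=1/2+(d-3/2)\sigma/2$. There is $c_0=c_0(d)>0$ such that the following hold for $\sigma\le c_0$, for $0<n\le c_0\sigma$, and for every site $y\in(2\pi/n)\mathbb Z^d$.*

*(a) Once $B(y,1/n)$ is active, it stays active.*

*(b) If $I\le\sigma^2$ on $B(y,\pi/n)$ up to time $t$, no point of that ball is active up to time $t$.*

*Proof.* Since $|\nabla h|\le n\sqrt d$, replacing $h$ by its value at $x$ in $W[E](x)$ causes an error $O(\sigma n)$.

On $B=B(y,1/n)$ we have $h\ge d-1/2$. Eq. (12) gives $W[B]\ge\theta+\sigma/2-Cn$ on $B$. The persistence argument following Eq. (11) proves (a).

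Let $F=B(y,\pi/n)$. The inequality $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$ shows that $h\le d-2$ on $\partial F$. At points of $F$ with depth at most $1$, Eq. (12) gives
$$
W[\mathbb R^d\setminus F]\le\theta-\sigma/4+Cn .
$$
At deeper points, $W[\mathbb R^d\setminus F]\le(1+d\sigma)(1/6+Cn)$. Hence $q\le\theta-\sigma/8$ on $F$ for as long as $F$ is inactive and $I\le\sigma^2$ there. Continuity in time proves (b). ∎

Take $n=c_0\sigma$ and $R_u=(2+\pi\sqrt d)/n$, with $\sigma$ small. By Eq. (3), the ball $B(y,1/n)$ about the site nearest to each point of the path is ignited, and it stays active. By Eq. (4), sites farther than $R_u+\ell+\pi/n$ from the path stay inactive. The active sites thus record any path to within $O(1/\sigma)$.

## VII. Discussion

We have shown that pinning on the line does not imply memory of a path in higher dimensions. For a fixed weak heterogeneity and $\kappa<0$, the layer forgets everything once the input ends. For $\kappa>0$ and a wide enough bump, it marks at least the convex hull of the path, whichever periodic pattern is used. On the line, finer heterogeneity gives more closely spaced front positions [2]. In higher dimensions, Theorem 3 obtains a record of the path by making the heterogeneity coarser.

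Rectangles and polygons with prescribed normals are familiar final states in bootstrap percolation [15,16], and that theory suggested our definition of the hull. There, the local growth rule is part of the model. Here it has to be derived in a continuum that is isotropic to leading order. The closest continuum results we know concern oscillating forcing of curvature-driven interfaces [7–9] and facets in a lattice free boundary problem [17]. They describe scaling limits for fixed macroscopic data. Theorem 1 instead holds at fixed $\sigma$, with an error that does not grow with the size of the path.

Several cases remain open. We have not estimated $\sigma_0$, so we make no claim about the simulation at $\sigma=0.3$ in [2]. We do not treat narrower bumps when $\kappa>0$, or thresholds $1/2+o(\sigma)$, where higher-order terms may pin further directions. The bound of Section V assumes a slow agent. A faster agent might outrun the spreading activity, and it would be useful to know how fast it must move to benefit from its memory.
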